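# Optimal Parallel Composition for Differential Privacy via Partial Graph Colorings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a differentially private (DP) mechanism can solve $m$ tasks at once when the tasks concern disjoint groups of individuals. The standard method, parallel composition, runs one private mechanism per group. We show that it can be far from optimal, and we identify what should replace it. For arbitrary dataset graphs, tasks and $(\epsilon,\delta)$, a single fixed-point equation gives the least possible failure probability within a factor of two. A matching mechanism lets the groups share one decision to abstain.

For $\delta=0$, the best success probability equals, within a factor of two, a product of linear programs, one per task. This yields a parallel repetition theorem: if a task with $k$ answers has optimal error $\gamma$, then $m$ copies are all solved with probability at most $(1-\gamma^2/k)^m$. The rate $\gamma^2/k$ is tight up to a constant. For binary functions, we give a closed-form mechanism, based on the distances to the boundary, whose error grows as $\sqrt m$ rather than $m$. For $\epsilon\le 1$, no binary task allows slower growth.

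## I. Introduction

Differential privacy [1] is often applied to many disjoint groups at once, such as the districts of an election or the blocks of a census. The usual tool is parallel composition [2]: if each group is handled by its own $(\epsilon,\delta)$-DP mechanism, then the combined release is $(\epsilon,\delta)$-DP. Since no privacy is lost, it is natural to expect that nothing better can be done.

For one binary function, the optimal mechanism is well understood. D'Oliveira, Médard and Sadeghi [3] view datasets as vertices, the function as a coloring, and a mechanism as a randomized coloring. For $\delta=0$, their optimal balanced mechanism errs at distance $\Delta$ from the boundary between the colors with probability
$$P_e(\Delta)=\frac{e^{-\epsilon\Delta}}{1+e^{\epsilon}}. \tag{1}$$
Later work treats general boundary conditions [4] and more colors [5]. The authors of [3] also ask how mechanisms can be carried between families of datasets without losing optimality. We study this question for products of families.

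Earlier work on composition has a different focus. The exact privacy cost of running given mechanisms on the same data is found in [6]. Correlated noise is known to reduce the maximum error when every individual affects every query [7]. Closest to our converse are the auditing bounds of [8], [9] on guessing many independent records, which concern products of complete graphs. To our knowledge, the optimal performance on general products has not been characterized.

Our results parallel the theory of two-prover games: Raz's parallel repetition theorem [10], his example in which the error grows as $\sqrt m$ [11], and the matching bound for few repetitions of projection games [12]. From that theory we borrow the idea of a multiplicative relaxation [12], [13], and in particular of subnormalized strategies [14]. We use none of its theorems.

As an example, suppose that each of $m=2^{20}$ districts holds a majority vote, that $\epsilon=\log 2$, and that every district is at distance $17$ from its boundary. Running the mechanism (1) in each district gives a fully correct report with probability below $0.07$. The mechanism in Theorem 4 is $\epsilon$-DP on all datasets, with the same $\epsilon$, and is fully correct with probability above $0.98$. How large can such a gain be, and what is the best way to combine mechanisms in general?

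### A. Summary of Results

Let $\omega(T)$ be the best probability of solving a task $T$ privately.

- Theorem 1 defines a number $s^*$, computed from the individual tasks, such that $(s^*)^2\le\omega(T_1\times\dots\times T_m)\le s^*$. It holds for all tasks, all $m$ and all $(\epsilon,\delta)$. It comes with a mechanism that fails at most twice as often as the optimal one. Corollary 1 gives the exact limit of $\omega(T^m)$.
- For $\delta=0$, Theorem 2 determines $\omega(T_1\times\dots\times T_m)$ within a factor $1+e^{-\epsilon}$, however small it is. Corollary 2 deduces that $\omega(T^m)\le(1-\gamma^2/k)^m$. It also shows that parallel composition with budget $2\epsilon$ matches every joint mechanism with budget $\epsilon$.
- Theorem 3 treats the regime of small failure probability. For $\delta=0$ and $\epsilon\le1$, the error on $m$ copies is at least of order $\min\{1,\gamma\sqrt{m/k}\}$. We lose a factor of at most $\sqrt{\log k}$ in the window $k<m<k\log^2k$.
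- Theorem 4 gives a closed-form mechanism for any $m$ functions with $k$ values. Corollary 3 uses it to show that $\gamma^2/k$, $\gamma\sqrt{m/k}$ and $2\epsilon$ are all tight, the first two up to absolute constants.

## II. Setting

A family of datasets is a finite connected graph $(\mathcal D,\sim)$ with path distance $\operatorname{dist}$. A mechanism $\mathcal M$ assigns to each dataset a distribution on a finite set, and we write $\mathcal M_y(x)=\Pr[\mathcal M(x)=y]$. Throughout, $\epsilon>0$, $0\le\delta<1$, and logarithms are natural.

**Definition 1.** A mechanism is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta$ for all $x\sim x'$ and all sets $S$. When $\delta=0$ we call it $\epsilon$-DP.

We call $h:\mathcal D\to[0,\infty)$ *smooth* if $h(x)\le e^\epsilon h(x')$ whenever $x\sim x'$. A mechanism is $\epsilon$-DP exactly when every $\mathcal M_y$ is smooth. Sums, positive multiples, minima, maxima and geometric means of smooth functions are smooth. A smooth function is either zero everywhere or positive everywhere.

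**Definition 2.** A *task* $T$ consists of a graph $\mathcal D$, a prior $\pi$ on $\mathcal D$, a set $\mathcal V$ of $k\ge2$ answers, and a payoff $u:\mathcal D\times\mathcal V\to[0,1]$. The utility of a mechanism is
$$U[\mathcal M]=\mathbb E_{x\sim\pi}\sum_{y\in\mathcal V}u(x,y)\,\mathcal M_y(x).$$
The *value* $\omega(T)$ is the largest utility of an $(\epsilon,\delta)$-DP mechanism, and the *error* of $T$ is $\gamma=1-\omega(T)$. We exclude the trivial case $\omega(T)=0$.

The prior enters only the utility. Privacy is required on the whole graph. A coloring $f:\mathcal D\to\mathcal V$ gives the payoff $u(x,y)=\mathbf 1[y=f(x)]$. As in [3], its *boundary* is the set of datasets that have a neighbor of another color.

**Definition 3.** The product $T_1\times\dots\times T_m$ has datasets $x=(x_1,\dots,x_m)$ and answers $y=(y_1,\dots,y_m)$. Two datasets are neighbors if they are neighbors in one coordinate and agree in the others. The prior is $\prod_j\pi_j$ and the payoff is $\prod_ju_j(x_j,y_j)$. We write $T^m$ when all factors equal $T$.

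For payoffs in $\{0,1\}$, the utility is the probability that every answer is correct. Parallel composition of optimal mechanisms has utility $\prod_j\omega(T_j)$.

**Example 1.** The *$(k,\Delta)$-star* consists of $k$ paths of length $\Delta$, one of each color, whose first vertices are pairwise adjacent. The prior is uniform on the $k$ last vertices, and the task is to report the color.

For $k=2$ this is a line graph of [3]. If $\delta=0$, the error probabilities at its two boundary vertices sum to at least $2/(1+e^\epsilon)$, and each can shrink by at most a factor $e^\epsilon$ per step. Thus the balanced mechanism is optimal and $\gamma=P_e(\Delta)$.

## III. Parallel Composition as Partial Colorings

In this section, we show that the value of a product is governed by how well each factor can be solved by a mechanism that must sometimes leave its dataset uncolored.

**Definition 4.** A *partial mechanism of level $s\in[0,1]$* is an $(\epsilon,\delta)$-DP mechanism $\mathcal N$ with outputs in $\mathcal V\cup\{\bot\}$ such that
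$$\sum_{y\in\mathcal V}\mathcal N_y(x)\le s\qquad\text{for every }x\in\mathcal D.$$
The output $\bot$ is an abstention and earns nothing. We denote by $V(s)$ the largest utility at level $s$, and we set $v(s)=V(s)/s$ for $s>0$.

The number $V(s)$ is the value of a linear program of size polynomial in $|\mathcal D|$ and $k$. Clearly $V(s)\le s$. Replacing $\bot$ by a fixed answer preserves privacy and cannot lower utility, so $V(1)=\omega(T)$.

The function $V$ is nondecreasing and $V(0)=0$. It is concave, because mechanisms can be mixed. Hence $v$ is continuous and nonincreasing on $(0,1]$, with values in $[\omega(T),1]$.

**Definition 5.** Let $\mathcal N^1,\dots,\mathcal N^m$ be partial mechanisms of the same level $s>0$. Their *shared composition* is given by
$$\mathcal M_y(x)=s\prod_{j=1}^m\frac{\mathcal N^j_{y_j}(x_j)}{s},$$
with the remaining probability placed on a single symbol $\bot$.

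Thus, the compulsory abstention probability $1-s$ is paid once rather than $m$ times. The rescaled factors $\mathcal N^j/s$, completed with their own abstentions, need not be private. The composition is private because it does not reveal why it abstained.

**Theorem 1.** *Let $T_1,\dots,T_m$ be tasks, $\omega=\omega(T_1\times\dots\times T_m)$, and $\Phi(s)=\prod_jv_j(s)$. Then*
$$\sup_{0<s\le1}s\,\Phi(s)\;\le\;\omega\;\le\;\Phi(\omega). \tag{2}$$
*The equation $\Phi(s)=s$ has a unique solution $s^*\in(0,1]$, and*
$$(s^*)^2\le\omega\le s^*,\qquad 1-s^*\le1-\omega\le2(1-s^*).$$
*The utility $(s^*)^2$ is attained by the shared composition of optimal partial mechanisms of level $s^*$.*

*Proof.* We first show that every shared composition is $(\epsilon,\delta)$-DP. Fix $j$ and all $x_i$ with $i\ne j$. The output can be generated as follows.

1. Run $\mathcal N^j(x_j)$.
2. For each $i\ne j$, independently draw $y_i$ with probability $\mathcal N^i_{y_i}(x_i)/s$, and draw $\bot$ otherwise. This is possible because $\mathcal N^i$ has level $s$.
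3. Output $\bot$ if any of the $m$ results is $\bot$, and output $y$ otherwise.

Steps 2 and 3 do not use $x_j$, so privacy in coordinate $j$ follows by post-processing. With optimal factors, the utility is $s\Phi(s)$. This proves the left side of (2).

For the right side, let $\mathcal M$ be optimal for the product. Define
$$W_j(x_{j+1},\dots,x_m)=\mathbb E\prod_{i\le j}u_i(x_i,y_i),\qquad s_j=\max W_j,$$
where $x_1,\dots,x_j$ are drawn from their priors and $y$ is drawn from $\mathcal M(x)$. The maximum is over all values of the remaining coordinates. Then $s_0=1$ and $s_m=\omega$.

Fix $x_{j+1},\dots,x_m$ and consider the following mechanism on $\mathcal D_j$. Given $x_j$, it draws $x_1,\dots,x_{j-1}$ from their priors and draws $y$ from $\mathcal M(x)$. It outputs $y_j$ with probability $\prod_{i<j}u_i(x_i,y_i)$, and $\bot$ otherwise.

For each value of $x_1,\dots,x_{j-1}$ this is a post-processing of $\mathcal M$ that does not use $x_j$. The mixing weights do not depend on $x_j$ either, so the mechanism is $(\epsilon,\delta)$-DP. It answers with probability $W_{j-1}(x_j,\dots,x_m)\le s_{j-1}$, and its utility is $W_j(x_{j+1},\dots,x_m)$. Therefore
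$$s_j\le V_j(s_{j-1})\le s_{j-1}. \tag{3}$$
In particular $s_{j-1}\ge\omega>0$. Since $v_j$ is nonincreasing, $s_j\le s_{j-1}v_j(\omega)$. Multiplying over $j$ gives $\omega\le\Phi(\omega)$.

Finally, $\Phi(s)-s$ is continuous and strictly decreasing. It is positive near $0$ and nonpositive at $1$, so it has a unique zero $s^*$. By (2), $\omega\le s^*$ and $\omega\ge s^*\Phi(s^*)=(s^*)^2\ge1-2(1-s^*)$. ∎

**Remark 1.** The proof uses only that the privacy condition between neighbors is a closed condition preserved by post-processing and by mixtures. Theorem 1 therefore also holds for Rényi, concentrated and $f$-differential privacy, with $V$ defined accordingly.

It holds for worst-case utility as well, provided each factor has positive worst-case value. The construction is unchanged. For the converse, the minimax theorem gives a prior for each factor under which $V_j(s^*)$ equals its worst-case counterpart, and we apply Theorem 1 to these priors.

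**Remark 2.** Abstention is familiar from propose-test-release [15], and its effect on error probabilities from erasure decoding [16]. Hidden randomness shared by many mechanisms is used for private selection in [17]. Theorem 1 says that, on disjoint groups, one shared abstention accounts for all that a joint design can gain, up to a factor of two in the error.

**Corollary 1.** *For every task, $\lim_{m\to\infty}\omega(T^m)=s_\infty$, where $s_\infty=\max\{s\in[0,1]:V(s)=s\}$.*

*Proof.* The left side of (2) gives $\omega(T^m)\ge s_\infty$. If $s>s_\infty$, then $v(s)<1$. The inequality $\omega(T^m)\ge s$ would imply $s\le v(s)^m$ by (2), which fails for large $m$. ∎

**Example 2.** Consider the $(2,\Delta)$-star, with vertices $0,\dots,D$, where $D=2\Delta+1$ and vertex $0$ is blue. Let $q_i=\delta(e^{\epsilon i}-1)/(e^\epsilon-1)$ and suppose $q_D\le1/2$. We claim that $s_\infty=q_D$.

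A mechanism with utility equal to its level never outputs red at $0$. It therefore outputs red at $D$ with probability at most $q_D$, so $s_\infty\le q_D$.

Conversely, at vertex $i$, output red with probability $q_i$ and blue with probability $q_{D-i}$. By convexity, these sum to at most $q_D$. Along an edge, one color rises from $q_i$ to $e^\epsilon q_i+\delta$, and the other falls by at most $(e^\epsilon-1)/2+\delta$. The probability of $\bot$, which is at least $1/2$, thus rises by at most $(e^\epsilon-1)/2$. Hence the mechanism is $(\epsilon,\delta)$-DP and $V(q_D)=q_D$.

Thus, any number of copies can be solved with probability $q_D$, while the utility of parallel composition tends to zero.

## IV. Optimal Mechanisms

In this section, $\delta=0$. We first determine the value of a product up to a constant factor. We then compare it with the value of one factor, and finally give a closed-form mechanism that meets these comparisons.

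**Definition 6.** The *relaxed value* $\lambda(T)$ is the maximum of $\mathbb E_{x\sim\pi}\sum_yu(x,y)K_y(x)$ over smooth functions $(K_y)_{y\in\mathcal V}$ with $\sum_yK_y\le1$.

This is the linear program for $\omega(T)$, except that the probabilities may sum to less than one and the missing mass is not required to be smooth.

**Theorem 2.** *For all tasks $T_1,\dots,T_m$,*
$$\frac{e^\epsilon}{1+e^\epsilon}\prod_{j=1}^m\lambda(T_j)\;\le\;\omega(T_1\times\dots\times T_m)\;\le\;\prod_{j=1}^m\lambda(T_j).$$

*Proof.* Dividing a partial mechanism by its level shows that $v(s)\le\lambda(T)$ for all $s$. The upper bound follows from (2).

Let $s=e^\epsilon/(1+e^\epsilon)$, let $K$ attain $\lambda(T)$, and put $Z=\sum_yK_y$. Since $s(e^\epsilon-e^{-\epsilon})=e^\epsilon-1$ and $Z\le1$, any neighbors $x,x'$ satisfy
$$1-sZ(x')\le1-se^{-\epsilon}Z(x)\le e^\epsilon\bigl(1-sZ(x)\bigr).$$
So $1-sZ$ is smooth, and $sK$ defines a partial mechanism of level $s$. Hence $v(s)=\lambda(T)$, and the lower bound follows from (2). ∎

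Thus, $\omega(T^m)^{1/m}\to\lambda(T)$. If $\lambda(T)=\omega(T)$, parallel composition is exactly optimal for every $m$. Otherwise it is worse than optimal by a factor exponential in $m$. The second case already occurs for majority with uniformly random votes.

**Example 3.** Consider the line graph for the majority of $2n+1$ uniform votes, and let $w_i$ be the prior probability of being at distance $i$ from the boundary. The balanced mechanism is optimal, by the argument in Example 1.

At distance $i$, give weight $te^{-\epsilon i}$ to the wrong color. Give the true color weight $te^\epsilon$ if $i=0$, and $1-te^{-\epsilon i}$ if $i\ge1$. For $t=1/(1+e^\epsilon)$ this is the balanced mechanism. For slightly smaller $t$ it remains feasible in Definition 6, since the only constraint that can fail, $1-te^{-\epsilon}\le te^{2\epsilon}$, holds strictly at the balanced value.

The derivative of the objective in $t$ is $w_0e^\epsilon-\sum_{i\ge1}w_ie^{-\epsilon i}$, and $w_i/w_0\to1$ as $n\to\infty$. If $e^\epsilon<(1+\sqrt5)/2$, the derivative is negative for large $n$, so $\lambda(T)>\omega(T)$.

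We next bound the relaxed value by the ordinary one. The proof renormalizes weights, as in the exponential mechanism [18].

**Corollary 2.** *Let $T$ have $k$ answers and error $\gamma$, and let $\omega_{2\epsilon}(T)$ be its value under $2\epsilon$-DP. Then $\lambda(T)\le\min\{\omega_{2\epsilon}(T),\,1-\gamma^2/k\}$. Consequently,*
$$\omega(T^m)\le\omega_{2\epsilon}(T)^m\qquad\text{and}\qquad\omega(T^m)\le\left(1-\frac{\gamma^2}{k}\right)^m.$$

*Proof.* Let $K$ attain $\lambda(T)$ and let $q_y=K_y/\sum_zK_z$. This mechanism is $2\epsilon$-DP and $q_y\ge K_y$, which proves the first bound.

The mechanism $\mathcal M_y=\sqrt{K_y}/\sum_z\sqrt{K_z}$ is $\epsilon$-DP and satisfies $\mathcal M_y\le\sqrt{q_y}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\gamma\le\mathbb E\sum_y(1-u(x,y))\sqrt{q_y(x)}\le\Bigl(k\,\mathbb E\sum_y(1-u(x,y))\,q_y(x)\Bigr)^{1/2}\le\sqrt{k(1-\lambda(T))}.$$
The bounds on $\omega(T^m)$ follow from Theorem 2. ∎

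When $m\gamma^2/k$ is small, Corollary 2 only shows that the error is at least of order $m\gamma^2/k$. Our next result improves this to its square root.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $\epsilon\le1$, every task with $k$ answers and error $\gamma$ satisfies*
$$1-\omega(T^m)\ge\max\left\{\gamma,\;c\min\Bigl(1,\;\gamma\sqrt{\frac mk},\;\frac{\gamma m}{k\log k}\Bigr)\right\}.$$
*In particular, if $m\le k$ or $m\ge k\log^2k$, and hence for every $m$ when $k=2$,*
$$1-\omega(T^m)\ge c\min\left\{1,\;\gamma\max\bigl(1,\sqrt{m/k}\bigr)\right\}. \tag{4}$$

*Proof.* By (3), $\omega(T^m)\le V(1)=1-\gamma$.

Let $s^*$ be as in Theorem 1 and put $\theta=1-s^*$, so that $1-\omega(T^m)\ge\theta$. We may assume $\theta\le1/4$. Put $\eta=s^*-V(s^*)$. Since $v(s^*)^m=s^*$,
$$\eta\le1-v(s^*)\le-\log v(s^*)=\frac{-\log(1-\theta)}{m}\le\frac{2\theta}{m}.$$
Lemma 3 in the Appendix turns an optimal partial mechanism of level $s^*$ into one that never abstains. It gives
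$$\gamma\le C\left(\eta k\log k+\sqrt{k\theta\eta}\right)\le2C\theta\left(\frac{k\log k}{m}+\sqrt{\frac km}\right)$$
for an absolute constant $C$. Solving for $\theta$ proves the first bound.

For (4), use the bound $\gamma$ when $m\le k$. When $m\ge k\log^2k$, note that $m/(k\log k)\ge\sqrt{m/k}$. ∎

We now present the closed form. Let $f_j:\mathcal D_j\to\mathcal V$, for $j=1,\dots,m$, be nonconstant colorings of arbitrary graphs, with $|\mathcal V|=k$. Let $\Delta_j$ be the distance from $x_j$ to the boundary of $f_j$.

**Definition 7.** Fix a real number $N\ge k$ and set $r_j=\sqrt{(k-1)N}\,e^{-\epsilon(\Delta_j+1/2)}$. Define
$$K^j_y(x_j)=\begin{cases}\dfrac{r_j}{(k-1)(N+1)}&\text{if }y\ne f_j(x_j),\\[2ex]1-\dfrac{r_j}{N+1}&\text{if }y=f_j(x_j)\text{ and }r_j\le1,\\[2ex]\dfrac{N}{(N+1)\,r_j}&\text{if }y=f_j(x_j)\text{ and }r_j\ge1.\end{cases}$$
With $R=\min\{1,\max_jr_j\}$, the *joint boundary mechanism* is
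$$\mathcal M_y(x)=\frac1{1+R}\prod_{j=1}^mK^j_{y_j}(x_j),$$
with the remaining probability placed on $\bot$.

Here the shared abstention probability $R/(1+R)$ adapts to the data. The mechanism needs neither a prior nor a promised distance to the boundary.

**Theorem 4.** *The joint boundary mechanism is $\epsilon$-DP. For $N=\max\{m,k\}$, every dataset $x$ satisfies*
$$\Pr\bigl[\mathcal M(x)\ne(f_1(x_1),\dots,f_m(x_m))\bigr]\le2\sqrt{(k-1)\max\{m,k\}}\;e^{-\epsilon(\Delta+1/2)},$$
*where $\Delta=\min_j\Delta_j$.*

*Proof.* Let $Z_j=\sum_yK^j_y$. If $r_j\le1$, then $Z_j=1$. Otherwise $1\le r_j\le N$, and $Z_j=(r_j+N/r_j)/(N+1)\le1$. So the mechanism is well defined.

For privacy we use a pullback, as in [3]. Glue $k$ half-lines, one per color, at their origins. Send $x_j$ to the point at height $\Delta_j+1/2$ on the half-line of color $f_j(x_j)$. Neighbors are sent to points at distance at most $1$.

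Definition 7 extends to all heights $h\ge0$ by setting $r_j=\sqrt{(k-1)N}\,e^{-\epsilon h}$, and $Z_j\le1$ still holds. The weights are continuous: the last two cases agree at $r_j=1$, and the first and last agree at the origin. Along a half-line, $\log r_j$ changes at rate $\epsilon$.

It therefore suffices to show that the logarithm of each output probability has slope in $[-1,1]$ with respect to $\log r_j$, away from finitely many points. Write $Z=\prod_iZ_i$.

*Case $r_j>1$.* Here $R=1$ and each $\log K^j_y$ has slope $\pm1$, which settles all outputs other than $\bot$. The probability of $\bot$ is $1-Z/2$. Its derivative with respect to $\log r_j$ has absolute value at most $Z/2\le1-Z/2$, as required.

*Case $r_j<1$.* The slope of $-\log(1+R)$ lies in $[-1/2,0]$. The slope of $\log K^j_y$ is $1$ for a wrong color, and $-r_j/(N+1-r_j)\in[-1/2,0]$ for the true color. In both cases the sum lies in $[-1,1]$. If some other $r_i$ is at least $1$, the probability of $\bot$ does not depend on $r_j$. Otherwise it equals $R/(1+R)$, whose logarithm has slope in $[0,1]$.

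This proves privacy. The claimed error bound equals $2\max_jr_j$, so we may assume $\max_jr_j\le1$. Then the error is at most $R+\sum_jr_j/(N+1)\le2\max_jr_j$. ∎

Thus, for $m\ge2$ binary functions, the error is at most $4\cosh(\epsilon/2)\sqrt m\,P_e(\Delta)$. When all distances equal $\Delta$, parallel composition has error $1-(1-P_e(\Delta))^m$. In the example of the Introduction, the first quantity is $2^{-6.5}<0.012$ and the second exceeds $1-e^{-8/3}>0.93$.

**Corollary 3.** *Let $\epsilon\le1$, and let $T$ be the $(k,\Delta)$-star with $ke^{-\epsilon\Delta}\le1$. Then, with absolute implied constants,*
$$\gamma=\Theta(ke^{-\epsilon\Delta}),\qquad1-\lambda(T)=\Theta(\gamma^2/k),\qquad1-\omega(T^m)=O\bigl(\gamma\max(1,\sqrt{m/k})\bigr).$$
*Moreover, $2\epsilon$ in Corollary 2 cannot be replaced by $\kappa\epsilon$ for any $\kappa<2$.*

*Proof.* Let $\mathcal M$ be $\epsilon$-DP on the star, and let $o$ be a boundary vertex. At least half of the colors satisfy $\mathcal M_y(o)\le\min\{1/2,2/k\}$.

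The last vertex of such a color is within distance $\Delta+1$ of $o$. By Lemma 1, the error there is either at least $1/2$ or at least $ke^{-\epsilon(\Delta+2)}/8$. Hence $\gamma\ge ke^{-\epsilon(\Delta+2)}/16$.

Theorem 4 gives $1-\omega(T^m)\le2ke^{-\epsilon\Delta}\max(1,\sqrt{m/k})$ for every $m\ge1$. This proves the first and third claims.

For the second, take $N=e^{\epsilon(2\Delta+1)}/(k-1)\ge k$ in Definition 7. By the proof of Theorem 4, the weights $K_y$ are smooth and sum to at most one. At the last vertices $r=1$, so $1-\lambda(T)\le1/(N+1)\le ke^{-2\epsilon\Delta}=O(\gamma^2/k)$. Corollary 2 gives the reverse inequality.

Finally, let $k=2$, fix $\kappa<\kappa'<2$, and put $m=\lceil e^{\kappa'\epsilon\Delta}\rceil$. As $\Delta\to\infty$, Theorem 4 gives $\omega(T^m)\to1$, while Example 1 gives $\omega_{\kappa\epsilon}(T)^m\to0$. ∎

**Remark 3.** The gain requires the answers to be released together. Suppose that, for every $j$, the law of $y_1,\dots,y_j$ does not depend on $x_{j+1},\dots,x_m$, as happens when groups are answered one at a time. Then the mechanism used to prove (3) answers with the constant probability $s_{j-1}$. Dividing by this constant gives an $\epsilon$-DP mechanism, so $s_j\le s_{j-1}\omega(T_j)$. Under this restriction, parallel composition is exactly optimal.

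## Appendix

This Appendix contains the three lemmas used in Section IV. The first limits how quickly a probability can pass from near zero to near one.

**Lemma 1.** *Let $p$ and $1-p$ be smooth, and suppose $p(x)\le1/2<p(x')$. Then*
$$p(x)\bigl(1-p(x')\bigr)\ge\tfrac14e^{-\epsilon(\operatorname{dist}(x,x')+1)}.$$

*Proof.* On a shortest path $x=z_0,\dots,z_d=x'$, choose $i$ with $p(z_i)\le1/2<p(z_{i+1})$. Then $p(x)\ge e^{-\epsilon(i+1)}/2$ and $1-p(x')\ge e^{-\epsilon(d-i)}/2$. Multiply the two inequalities. ∎

The next lemma places a mechanism under prescribed ceilings. Only a small fraction of the privacy budget is spent on restoring the total mass.

**Lemma 2.** *Let $0<\zeta\le1/4$, let $(p_y)$ be a $(1-4\zeta)\epsilon$-DP mechanism, and let $(c_y)$ be smooth functions. Suppose that, at every dataset, the set $\{y:c_y<2p_y\}$ has $p$-probability at most $\zeta$. Then there is an $\epsilon$-DP mechanism $\mathcal M$ with $\mathcal M_y\le c_y$ for all $y$.*

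*Proof.* At each dataset, $\sum_y\min\{\tau p_y,c_y\}$ is continuous in $\tau$. It is at most $1$ at $\tau=1$ and at least $2(1-\zeta)>1$ at $\tau=2$. Choose $\tau\in[1,2]$ at which it equals $1$, and set $\mathcal M_y=\min\{\tau p_y,c_y\}$. Then
$$\tau-1=\sum_y(\tau p_y-c_y)_+.$$

Let primes denote values at a neighboring dataset, and suppose $\tau'\ge\tau$. Put $S=\{y:c'_y<\tau'p'_y\}$, so that $\sum_{y\in S}p'_y\le\zeta$. We have $\tau'-1=\sum_{y\in S}(\tau'p'_y-c'_y)$ and
$$\tau-1\ge\sum_{y\in S}e^{-\epsilon}(\tau p_y-c_y)\ge\sum_{y\in S}\bigl(e^{-2\epsilon}\tau p'_y-c'_y\bigr).$$
Subtracting,
$$\tau'-\tau\le\zeta\bigl(\tau'-e^{-2\epsilon}\tau\bigr)\le\zeta(\tau'-\tau+2\epsilon\tau).$$
Hence $\log(\tau'/\tau)\le2\epsilon\zeta/(1-\zeta)\le4\zeta\epsilon$. It follows that $\tau p_y$ is smooth, and so is $\mathcal M_y$. ∎

The last lemma removes the abstentions from a partial mechanism. Replacing $\bot$ by a fixed answer would only give $\gamma\le\theta+\eta$, which is too weak for Theorem 3.

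**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $\epsilon\le1$ and $\delta=0$, and let $T$ have $k$ answers and error $\gamma$. If $0\le\theta\le1/4$ and $V(1-\theta)=1-\theta-\eta$, then*
$$\gamma\le C\left(\eta k\log k+\sqrt{k\theta\eta}\right).$$

*Proof.* Let $\mathcal N$ be an optimal partial mechanism of level $1-\theta$. Write
$$a=\mathcal N_\bot,\qquad Z=1-a,\qquad\ell(x)=\sum_{y\in\mathcal V}(1-u(x,y))\,\mathcal N_y(x).$$
Both $a$ and $Z$ are smooth, $a\ge\theta$ everywhere, and
$$\eta=\mathbb E[a-\theta]+\mathbb E[\ell]. \tag{5}$$
If $Z\equiv0$, then $\eta\ge3/4$ and the claim is trivial. So assume $Z>0$. We construct the inputs to Lemma 2.

*The base mechanism.* Set $\zeta=1/(16\log k)<1/8$ and $\alpha=1/2-2\zeta>1/4$. For $y\in\mathcal V$, let
$$q_y=\frac{\mathcal N_y}{Z},\qquad p_y=\frac{\mathcal N_y^{\alpha}}{\sum_{z\in\mathcal V}\mathcal N_z^{\alpha}}.$$
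The mechanism $p$ is $2\alpha\epsilon$-DP, and $2\alpha=1-4\zeta$. Since $\sum_zq_z^\alpha\ge1$, we have $p_y\le q_y^\alpha$.

Call $y$ *heavy* at a dataset if $q_y^\alpha\ge\zeta/k$. The other answers have total $p$-probability at most $\zeta$. A heavy answer satisfies
$$q_y^{-2\zeta}\le(k/\zeta)^{2\zeta/\alpha}\le k^{8\zeta}\zeta^{-8\zeta}\le8\sqrt e=:A.$$
Thus $q_y^\alpha\le A\sqrt{q_y}$. Squaring this and dividing by $q_y^\alpha\ge\zeta/k$ gives a second bound. Together, for heavy $y$,
$$p_y\le A\sqrt{q_y}\qquad\text{and}\qquad p_y\le\frac{A^2k}{\zeta}\,q_y. \tag{6}$$

*The ceilings.* Define
$$B(x)=\max_{x':\,a(x')>1/2}\frac{e^{-\epsilon\operatorname{dist}(x,x')}}{Z(x')},$$
with $B=0$ if there is no such $x'$. The function $B$ is smooth. Where $a>1/2$, we have $B\ge1/Z$. Where $a\le1/2$, Lemma 1 applied to $a$ gives $B\le4e^\epsilon a$. Let
$$c_y=\frac{4A^2k}{\zeta}\,\mathcal N_y+2A\sqrt{B\,\mathcal N_y}.$$
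Each $c_y$ is smooth.

Every heavy answer satisfies $c_y\ge2p_y$. Indeed, if $a\le1/2$, then $q_y\le2\mathcal N_y$, and the first term suffices by the second bound in (6). If $a>1/2$, then $B\mathcal N_y\ge q_y$, and the second term suffices by the first bound in (6). Lemma 2 therefore gives an $\epsilon$-DP mechanism $\mathcal M$ on $\mathcal V$ with $\mathcal M_y\le c_y$.

*The error.* At a dataset with $a\le1/2$, the Cauchy–Schwarz inequality gives
$$\sum_y(1-u(x,y))\,\mathcal M_y(x)\le\frac{4A^2k}{\zeta}\,\ell+4A\sqrt{e^\epsilon k\,a\,\ell}.$$
By (5) and Markov's inequality, the remaining datasets have prior probability at most $4\eta$. Also by (5), $\mathbb E[\ell]\le\eta$ and
$$\mathbb E\sqrt{a\ell}\le\sqrt{(\theta+\eta)\eta}\le\sqrt{\theta\eta}+\eta.$$
Since $\epsilon\le1$, we conclude that
$$\gamma\le4\eta+64A^2\eta k\log k+4A\sqrt{ek}\,\bigl(\sqrt{\theta\eta}+\eta\bigr),$$
which has the stated form. ∎

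## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[2] F. McSherry, "Privacy integrated queries: An extensible platform for privacy-preserving data analysis," in *Proc. ACM SIGMOD*, 2009.

[3] R. G. L. D'Oliveira, M. Médard, and P. Sadeghi, "Differential privacy for binary functions via randomized graph colorings," arXiv:2102.05172, 2021.

[4] S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. Médard, "Optimal binary differential privacy via graphs," arXiv:2310.20486, 2023.

[5] Y. Gu, Z. Zhou, O. Günlü, R. G. L. D'Oliveira, P. Sadeghi, M. Médard, and R. F. Schaefer, "Generalized rainbow differential privacy," arXiv:2309.05871, 2023.

[6] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, 2017.

[7] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, vol. 7, no. 2, 2016.

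[8] T. Steinke, M. Nasr, and M. Jagielski, "Privacy auditing with one (1) training run," in *Proc. NeurIPS*, 2023.

[9] S. Mahloujifar, L. Melis, and K. Chaudhuri, "Auditing $f$-differential privacy in one run," arXiv preprint, 2024.

[10] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[11] R. Raz, "A counterexample to strong parallel repetition," *SIAM J. Comput.*, 2011.

[12] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.

[13] U. Feige and L. Lovász, "Two-prover one-round proof systems: Their power and their problems," in *Proc. STOC*, 1992.

[14] C. Lancien and A. Winter, "Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction," *Chicago J. Theor. Comput. Sci.*, 2016.

[15] C. Dwork and J. Lei, "Differential privacy and robust statistics," in *Proc. STOC*, 2009.

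[16] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, 1968.

[17] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Generalized private selection and testing with high confidence," in *Proc. ITCS*, 2023.

[18] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.
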